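\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\Large\bf The exact worst-case coverage of empirical likelihood confidence regions for the parameter difference in an identified two-phase nonlinear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule{\linewidth}{.5pt}
\section*{\normalsize Abstract}
We determine how far Wilks' theorem for the difference $\gamma\in\R^d$ between the parameters of a two-phase nonlinear regression, with known change-point, can be made uniform. We consider classes of smooth models in which both phases are uniformly identified and the tangent space is Lipschitz in the parameter. The information matrices are nonsingular, but not uniformly so. For $d\ge2$, we prove that the profile empirical likelihood ratio is asymptotically dominated, uniformly over such a class, by the mixture
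$$\tfrac14\chi^2_{2d-2}+\tfrac12\chi^2_{2d-1}+\tfrac14\chi^2_{2d}.$$
For every $\gamma\neq0$ we construct a sequence of polynomial models, all in one class, which attains this law. The exact worst-case law is also found for $d=1$. At $\gamma=0$, by contrast, the usual $\chi^2_d$ calibration is uniformly valid. The worst-case limiting coverage of the usual $95\%$ region is about $0.88$ for $d=2$ and $0.50$ for $d=10$. For $d\ge2$ and Gaussian errors, we also show that in the polynomial models no valid confidence region of any kind has a smaller radius, measured by its ability to reject distant values, than the recalibrated region. The same worst-case laws hold for the complete-case, weighted and imputed statistics when responses are missing at random, with known response probabilities bounded away from zero and a consistent fit for the imputation.

\medskip
\noindent{\it Key-words:} Confidence region; Empirical likelihood; Two-phase model; Nonlinear regression; Least favourable distribution; Brouwer degree; Missing response.

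\noindent{\it AMS Subject Classification:} 62F03; 62G20; 62J02.

\noindent\rule{\linewidth}{.5pt}

\section{Introduction}
We study the regression model with two phases
\begin{equation}\label{model}
Y_i=\begin{cases}
f(X_i,\beta)+\varepsilon_i, & i=1,\ldots,k,\\
f(X_i,\beta_1)+\varepsilon_i, & i=k+1,\ldots,n.
\end{cases}
\end{equation}
The function $f$ and the change-point $k$ are known, the design is random, and $\beta,\beta_1\in\R^d$ are unknown. The parameter of interest is $\gamma=\beta-\beta_1$. A confidence region for it is obtained by testing
$$H_0:\gamma=\gamma_0$$
for each $\gamma_0$, with $\beta$ as a nuisance parameter.

Salloum (2014) proposed an empirical likelihood for this problem. It replaces each response of the second phase by $Y_j^*=Y_j-f(X_j,\beta-\gamma_0)+f(X_j,\beta)$, so that $H_0$ takes the form of a hypothesis of no change. That paper states a $\chi^2_d$ limit for a single-multiplier version of the ratio, for complete data and for three treatments of missing responses. These statements concern one fixed model whose information matrices are nonsingular.

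Information matrices in nonlinear regression are often badly conditioned, so one would like a result that does not depend on their conditioning. Our first aim is to find the best result of this kind for complete data, when both phases remain uniformly identified. Our second aim is to do the same with responses missing at random.

\medskip
Empirical likelihood regions go back to Owen (1990), and were extended to estimating equations by Qin and Lawless (1994). Zi et al.\ (2012) treated the difference between two linear regressions, and Ciuperca and Salloum (2015) tested for a change in a nonlinear regression. Tsao and Wu (2014) give a chi-squared limit and a Bartlett correction for the difference of two parameters defined by general estimating equations. These are results for a fixed model.

Without a bound on the conditioning, the standard remedy is projection, as in Stock and Wright (2000) and, for empirical likelihood, Guggenberger and Smith (2005). Here it amounts to using $2d$ degrees of freedom. Andrews and Mikusheva (2016) improve on projection by bounding the distance from a Gaussian vector to the null manifold in terms of its curvature. Their critical value returns to the projection value as the curvature grows. Dovonon and Renault (2013) study the overidentification statistic when the Jacobian vanishes. With one parameter they obtain an equal mixture of two consecutive chi-squared laws, and with several parameters they obtain bounds, the upper one being the projection bound. Distances to cones as limits of likelihood ratios are due to Chernoff (1954); see also Drton (2009). The weights $\frac14,\frac12,\frac14$ of a quadrant are familiar from boundary problems (Self and Liang, 1987). As far as we know, the exact worst case for a difference of two separately identified parameters has not been determined, and the best fixed critical value available for the classes considered below was the projection value.

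\medskip
We determine this worst case for classes of models with bounded derivatives, a Lipschitz tangent space, uniform identification of each phase and nonsingular information. For $d\ge2$ it is the mixture of $\chi^2_{2d-2}$, $\chi^2_{2d-1}$ and $\chi^2_{2d}$ with weights $\frac14,\frac12,\frac14$. Theorem \ref{upper} shows that this law is a uniform bound, which strictly improves on projection. Theorem \ref{lower} shows that it is attained for every $\gamma_0\ne0$. The extremal models are polynomial in $\beta$ and globally identified, their true parameters are interior points, and each of them separately obeys Wilks' theorem. For $\gamma_0=0$, on the other hand, $d$ degrees of freedom suffice uniformly (Proposition \ref{regular}). Thus the passage from $Y_j$ to $Y_j^*$ does not make all values of $\gamma_0$ equivalent. For $d\ge2$ and Gaussian errors, Theorem \ref{all} turns the example into a lower bound for arbitrary confidence regions.

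The reason for the mixture is topological. In standardized coordinates the null hypothesis is a set $\{(\theta_1(\beta),\theta_2(\beta))\}\subset\R^{2d}$, and the statistic is asymptotically at most the squared distance from a Gaussian vector to this set. Each $\theta_l$ has a single zero, of degree $\pm1$. We show that, for $d\geq2$, this forces the set to meet each sphere about the origin in a connected piece which spans a right angle. The example shows that nothing more is forced: in any dimension $d\ge2$, the set can collapse onto a quarter of a plane.

\medskip
Section 2 contains the notation and assumptions. Complete data are treated in Section 3 and missing responses in Section 4. Section 5 gives numerical values. Lemmas and proofs are collected in Section 6.

\section{Hypothesis, notations, assumptions}
Vectors are columns, $v^t$ is the transpose of $v$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm. We write $e_1,\ldots,e_d$ for the canonical basis, $\mathbf 1_d$ for their sum, and $x_+=\max(x,0)$. A dot denotes differentiation in the parameter. The letter $C$ stands for positive constants which do not depend on $n$ or on the model within its class. The $(1-\alpha)$ quantile of $\chi^2_d$ is $c_{1-\alpha;d}$, the standard normal tail function is $\bar\Phi$, and $Z$ is a standard normal vector in $\R^{2d}$.

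The two phases are $I_1=\{1,\ldots,k\}$ and $I_2=\{k+1,\ldots,n\}$, of sizes $n_1$ and $n_2$. We suppose that $k/n$ has a limit in $(0,1)$. The $X_i$ are i.i.d.\ with law $H$ on a compact set, and the parameter set $\Gamma\subset\R^d$ is compact. Under $H_0$ the true parameters are $\beta^0$ and $\beta_1^0=\beta^0-\gamma_0$. Put
$$\Gamma_0=\{\beta\in\Gamma:\beta-\gamma_0\in\Gamma\},\qquad f_1(x,\beta)=f(x,\beta),\qquad f_2(x,\beta)=f(x,\beta-\gamma_0),$$
and $r_l(x,\beta)=f_l(x,\beta)-f_l(x,\beta^0)$ for $l=1,2$. The two error laws are fixed throughout and satisfy:

\medskip
\noindent{\bf (A1)} The errors are independent of each other and of the design. In phase $l$ they are identically distributed, with mean $0$ and variance $\sigma_l^2\in(0,\infty)$.

\medskip
By a \emph{model} we mean a choice of $(f,\Gamma,H,\beta^0,\gamma_0)$. Fix $K\ge1$, $\eta>0$ and a nondecreasing function $\omega:(0,\eta]\to(0,\infty)$. Let $B$ be the closed ball with centre $\beta^0$ and radius $\eta$. The class $\MM=\MM(K,\eta,\omega)$ consists of the models satisfying the next four conditions.

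\medskip
\noindent{\bf (A2)} $B\subset\Gamma_0$. The functions $f_1,f_2$ are three times continuously differentiable in $\beta\in B$, and their partial derivatives of orders one to three are bounded by $K$.

\smallskip
\noindent{\bf (A3)} For $\beta\in B$ we have $\dot f(x,\beta)=A(\beta)\varphi(x,\beta)$, where $A(\beta)$ is a $d\times d$ matrix. The vector $\varphi$ has norm at most $K$, is $K$-Lipschitz in $\beta$, and satisfies $\E[\varphi(X,\beta^0)\varphi^t(X,\beta^0)]=\mathrm{Id}$.

\smallskip
\noindent{\bf (A4)} The functions $m_l(\beta)=\E[\varphi(X,\beta)r_l(X,\beta)]$, $l=1,2$, satisfy $\|m_l(\beta)\|\ge\omega(\|\beta-\beta^0\|)$ on $B\setminus\{\beta^0\}$.

\smallskip
\noindent{\bf (A5)} The matrices $V_l=\E[\dot f(X,\beta^0)\dot f_l^t(X,\beta^0)]$, $l=1,2$, are nonsingular.

\medskip
Assumption (A3) gives the tangent space a Lipschitz basis, and places no restriction on the conditioning of $A(\beta)$. Assumption (A4) is the usual condition for consistency: the normalized estimating equation of each phase has a well-separated zero. Assumption (A5) is the population version, at $\beta^0$, of the nonsingularity condition in Salloum (2014).

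Every single model satisfying (A2) and (A5) belongs to some class $\MM$. It suffices to take $\varphi=V_1^{-1/2}\dot f$, $K$ large, $\eta$ small and $\omega$ linear. The point of the class is that it contains no lower bound on the smallest eigenvalue $\lambda_{\min}(V_1)$.

\section{Model with complete data}
In this section all responses are observed.

\subsection{Test statistic}
For $u_1,\ldots,u_N\in\R^d$, define
$$\EL(u_1,\ldots,u_N)=-2\sup\Big\{\sum_i\log(Np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iu_i=0\Big\}\in[0,\infty].$$
The estimating functions of Salloum (2014) are
$$g_i(\beta)=\dot f(X_i,\beta)\,[Y_i-f_l(X_i,\beta)],\qquad i\in I_l.$$
For $j\in I_2$ this is $\dot f(X_j,\beta)[Y_j^*-f(X_j,\beta)]$. Maximizing the empirical likelihood ratio over the nuisance parameter gives the statistic
\begin{equation}\label{stat}
\LL_{nk}=\LL_{nk}(\gamma_0)=\inf_{\beta\in\Gamma_0}\ \sum_{l=1}^2\EL\big(g_i(\beta),\,i\in I_l\big).
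\end{equation}

\begin{rmk}\rm
Salloum (2014), following Zi et al.\ (2012), goes on to impose a linear relation between the Lagrange multipliers of the two phases. We work with the ratio (\ref{stat}) itself and make no claim about the limit law of that modification. Theorem \ref{all}, however, applies to every confidence region, including those based on the modified statistic.
\end{rmk}

\subsection{Uniform asymptotic behaviour of the statistic $\LL_{nk}$}
Define a cone $Q\subset\R^{2d}$ by
$$Q=\{(a,b,0,\ldots,0):a,b\ge0\}\ \text{ if } d\ge2,\qquad Q=\{(a,b):a,b\ge0,\ ab=0\}\ \text{ if } d=1.$$
Let $F_d$ be the distribution function of $\dist(Z,Q)^2$. Conditioning on the signs of the first two coordinates of $Z$ gives, for $c\ge0$,
\begin{align}
F_d(c)&=\tfrac14\PP[\chi^2_{2d-2}\le c]+\tfrac12\PP[\chi^2_{2d-1}\le c]+\tfrac14\PP[\chi^2_{2d}\le c],\qquad d\ge2,\label{Fd}\\
F_1(c)&=1-\tfrac14e^{-c/2}-\bar\Phi(\sqrt c)-\bar\Phi(\sqrt c)^2.\label{F1}
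\end{align}
These functions are continuous and strictly increasing on $[0,\infty)$. We denote the $(1-\alpha)$ quantile of $F_d$ by $c^*_{1-\alpha;d}$. It is strictly smaller than $c_{1-\alpha;2d}$.

The first theorem is the upper bound. All proofs are in Section 6.

\begin{thm}\label{upper}
Suppose that (A1) holds. For every class $\MM(K,\eta,\omega)$ and every $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\MM}\ \PP[\LL_{nk}\le c]\ \ge\ F_d(c).$$
\end{thm}
Consequently the region
\begin{equation}\label{CR}
CR^*_\alpha=\{\gamma:\LL_{nk}(\gamma)\le c^*_{1-\alpha;d}\}
\end{equation}
has asymptotic coverage at least $1-\alpha$, uniformly over $\MM$.

In two situations no correction is needed. The rate in the second is the one familiar from the theory of nearly strong identification (Antoine and Renault, 2012).

\begin{prp}\label{regular}
Suppose that (A1) holds, and consider a sequence of models in one class $\MM$. Assume either that $\gamma_0=0$ for all of them, or that $\sqrt n\,\lambda_{\min}(V_1)\to\infty$. Then $\liminf_n\PP[\LL_{nk}\le c]\ge\PP[\chi^2_d\le c]$ for every $c>0$.
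\end{prp}

\subsection{Models which attain the bound}
Fix a compactly supported law $H$ on $\R^d$ with $\E[XX^t]=\mathrm{Id}$. Take $\Gamma=[-2,2]^d$, $\beta^0=\gamma_0=\mathbf 1_d$ and $\beta_1^0=0$. For $0<h\le1$ consider
\begin{equation}\label{ex}
f(x,\beta)=x^t\mu_h(\beta),
\end{equation}
where $\mu_h:\R^d\to\R^d$ is defined as follows. For $d\ge2$, let $\Pi$ be the matrix which exchanges the first two coordinates, and put
\begin{gather*}
q(t)=t_2^2+\cdots+t_d^2,\qquad T_h(t)=(t_1^3,\ldots,t_d^3)^t+ht+q(t)e_1,\\
\mu_h(\beta)=T_h\big(\Pi\,[T_h(\beta)-T_h(\mathbf 1_d)]\big).
\end{gather*}
For $d=1$, put
$$\mu_h(\beta)=(\beta-1)_+^4-(-\beta)_+^4+\int_0^\beta s^4(1-s)^4\,ds+h\beta .$$
The map $T_h$ is triangular. Hence, for every $d$, the map $\mu_h$ is a homeomorphism of $\R^d$ for $h\ge0$ and a diffeomorphism for $h>0$, and $\mu_h^{-1}(y)$ is jointly continuous in $(h,y)$. In the terminology of Bates and Watts (1980), these models have parameter-effects curvature only.

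For any other $\gamma_0\ne0$, choose an invertible matrix $M$ with $M\gamma_0=\mathbf 1_d$ and use $f(x,M\beta)$ on $M^{-1}\Gamma$, with $\beta^0=\gamma_0$. This does not change the statistic, so the proofs are written for $\gamma_0=\mathbf 1_d$.

\begin{thm}\label{lower}
Suppose that (A1) holds and fix $\gamma_0\neq0$.
\begin{enumerate}
\item[(i)] The models (\ref{ex}), $0<h\le1$, all belong to one class $\MM(K,\eta,\omega)$. For each fixed $h$, $\LL_{nk}$ converges in distribution to $\chi^2_d$.
\item[(ii)] Let $h=h_n>0$, with $h_n=o(n^{-1/4})$ if $d\ge2$ and $h_n=o(n^{-3/8})$ if $d=1$. Then $\LL_{nk}$ converges in distribution to $F_d$.
\item[(iii)] For every class $\MM$ containing these models and every $c>0$,
$$\lim_{n\to\infty}\ \inf_{\MM}\ \PP[\LL_{nk}\le c]=F_d(c).$$
If $d\ge2$, this remains true when the infimum is restricted to models with $\lambda_{\min}(V_1)\ge v_n$, for any sequence $v_n=o(n^{-1/2})$.
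\end{enumerate}
\end{thm}
Thus $c^*_{1-\alpha;d}$ is the smallest constant critical value which is uniformly valid over every class $\MM$. For $d\ge2$, the exponent in the eigenvalue condition of Proposition \ref{regular} is also sharp.

\subsection{A lower bound for arbitrary confidence regions}
One might hope to avoid the larger critical value by using another statistic, or a critical value computed from the data. We now give a precise sense in which this is impossible.

Consider the models of Theorem \ref{lower}(ii), with Gaussian errors. For $y=(y_1,y_2)\in\R^{2d}$, let $\PP_{n,y}$ be the law of the sample when the parameters in (\ref{model}) are determined by
$$\mu_{h_n}(\beta)=\mu_{h_n}(\beta^0)+\sigma_1y_1/\sqrt{n_1},\qquad \mu_{h_n}(\beta_1)=\mu_{h_n}(\beta_1^0)+\sigma_2y_2/\sqrt{n_2}.$$
These parameters lie in $\Gamma$ for large $n$. Let $\Delta_n(y)^2$ be twice the smallest Kullback--Leibler divergence from $\PP_{n,y}$ to a law of the same regression model satisfying $H_0$. Then $\Delta(y)=\liminf_n\Delta_n(y)$ is the limiting distance to $H_0$, measured in standard errors.

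We say that a sequence of confidence regions $CR_n$ has \emph{radius at most $r$}, where $r\ge0$, if
\begin{equation}\label{radius}
\limsup_{n\to\infty}\PP_{n,y}[\gamma_0\in CR_n]\le\PP\big[\|Z\|\ge\Delta(y)-r\big]\qquad\text{for all }y\in\R^{2d}.
\end{equation}
In words, a value at distance $\Delta$ is retained no more often than the standardized noise exceeds $\Delta-r$. For fixed $h$, the usual region has this property with $r^2=c_{1-\alpha;d}$.

\begin{thm}\label{all}
Let $d\ge2$ and consider the models of Theorem \ref{lower}(ii) with Gaussian errors.
\begin{enumerate}
\item[(i)] The region (\ref{CR}) has radius at most $(c^*_{1-\alpha;d})^{1/2}$.
\item[(ii)] Let $CR_n$ be any confidence regions, possibly randomized, with $\liminf_n\PP_{n,0}[\gamma_0\in CR_n]\ge1-\alpha$. If they have radius at most $r$, then $r^2\ge c^*_{1-\alpha;d}$.
\end{enumerate}
\end{thm}
The theorem concerns the guarantee (\ref{radius}) at all distances. It does not exclude that another test has more power against particular alternatives. Its proof uses the convexity of $Q$, which fails for $d=1$.

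\section{Model with missing response data}
Now $Y_i$ is observed only when an indicator $\delta_i$ equals $1$. The triples $(X_i,Y_i,\delta_i)$ are independent, and the responses are missing at random: $\PP[\delta_i=1\mid X_i,Y_i]=\pi_l(X_i)$ for $i\in I_l$. The functions $\pi_1,\pi_2$ are now part of the model. We do not consider their estimation.

\subsection{Test statistics}
We use the complete-case, weighted and imputed estimating functions of Salloum (2014), with known $\pi_l$; see Xue (2009) for their linear counterparts. For $i\in I_l$ they are
$$g_{i,C}(\beta)=\delta_ig_i(\beta),\qquad g_{i,W}(\beta)=\frac{\delta_i}{\pi_l(X_i)}g_i(\beta),\qquad g_{i,R}(\beta)=\dot f(X_i,\beta)[Y_{i,R}-f_l(X_i,\beta)],$$
where
$$Y_{i,R}=\frac{\delta_i}{\pi_l(X_i)}Y_i+\Big(1-\frac{\delta_i}{\pi_l(X_i)}\Big)f(X_i,\hat b_l)$$
and $\hat b_l$ minimizes $\sum_{i\in I_l}\delta_i[Y_i-f(X_i,b)]^2$ over $b\in\Gamma$. Substituting these functions for $g_i$ in (\ref{stat}) defines $\LL_{nk,C}$, $\LL_{nk,W}$ and $\LL_{nk,R}$.

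\subsection{Asymptotic behaviours of $\LL_{nk,C}$, $\LL_{nk,W}$ and $\LL_{nk,R}$}
For the complete-case statistic, (A4) and (A5) are understood with the factor $\pi_l(X)$ inside the expectations defining $m_l$ and $V_l$. We also need:

\medskip
\noindent{\bf (A6)} The functions $\pi_l$ are known and $\pi_l\ge1/K$.

\smallskip
\noindent{\bf (A7)} For the imputed statistic only: $\hat b_1-\beta^0$ and $\hat b_2-\beta_1^0$ tend to $0$ in probability along the sequence of models considered.

\begin{thm}\label{missing}
Suppose that (A1) holds, and let $\LL$ be any of $\LL_{nk,C}$, $\LL_{nk,W}$, $\LL_{nk,R}$.
\begin{enumerate}
\item[(i)] Along every sequence of models satisfying (A2)--(A7) with the same $K,\eta,\omega$, we have $\liminf_n\PP[\LL\le c]\ge F_d(c)$ for all $c>0$.
\item[(ii)] Fix any $\pi_1,\pi_2$ bounded away from zero. The sequence of Theorem \ref{lower}(ii) satisfies these assumptions for suitable $K,\eta,\omega$, and along it $\LL$ converges in distribution to $F_d$.
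\end{enumerate}
\end{thm}

\section{Numerical study}
Table \ref{tab} compares the usual, the optimal and the projection critical values for $1-\alpha=0.95$. Its last column is the worst-case limiting coverage of the usual region. The entries are rounded evaluations of (\ref{Fd}) and (\ref{F1}). They are limits, and no finite-sample simulation is involved.

\begin{table}[h]
\centering
\caption{Critical values, and worst-case limiting coverage probability (CP) of the $\chi^2_d$ calibration.}\label{tab}
\smallskip
\begin{tabular}{ccccc}
\hline
$d$ & $c_{0.95;d}$ & $c^*_{0.95;d}$ & $c_{0.95;2d}$ & CP $=F_d(c_{0.95;d})$\\
\hline
1 & 3.8 & 4.2 & 6.0 & 0.938\\
2 & 6.0 & 8.0 & 9.5 & 0.882\\
3 & 7.8 & 11.2 & 12.6 & 0.829\\
5 & 11.1 & 17.0 & 18.3 & 0.727\\
10 & 18.3 & 30.2 & 31.4 & 0.498\\
\hline
\end{tabular}
\end{table}

For $d=1$, identification of the two phases removes most of the cost of projection. For $d\ge2$, it saves about one degree of freedom out of $2d$. Since $c_{1-\alpha;d}/d\to1$, the last column tends to zero as $d\to\infty$.

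\section{Appendix}
The geometric lemmas come first, followed by the lemmas on empirical likelihood. The results of Sections 3 and 4 are then deduced from them.

\subsection{Lemmas}
We use two classical facts. First, $\R^d$ is unicoherent: if it is the union of two closed connected sets, their intersection is connected (Kuratowski, 1968). Second, let $D\subset\R^d$ be bounded and open, and let $\psi:\bar D\to\R^d$ be continuous. The Brouwer degree $\deg(\psi,D,y)$ is constant on each component of $\R^d\setminus\psi(\partial D)$ and vanishes for $y\notin\psi(\bar D)$. It equals $\pm1$ if $y$ has a single preimage, which lies in $D$ and at which $\psi$ has a nonsingular derivative (Deimling, 1985, Chapter 1).

\begin{lem}\label{angle}
Let $\theta=(\theta_1,\theta_2):B\to\R^d\times\R^d$ be continuous, with $\|\theta\|\ge R$ on $\partial B$. Suppose that each $\theta_l$ vanishes at $\beta^0$ and nowhere else, and has a nonsingular derivative at $\beta^0$. For $0<\rho<R$, let
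$$E_\rho=\{p\in\R^{2d}:\|p\|=1,\ \rho p\in\theta(B)\}.$$
If $d\ge2$, then $E_\rho$ contains points $p_a$, $0\le a\le\pi/2$, with $p_0^tp_a=\cos a$. If $d=1$, it contains two points with negative inner product.
\end{lem}
\noindent{\bf Proof.} If $d=1$, each $\theta_l$ has opposite signs on the two sides of $\beta^0$. It suffices to take one point on each side at which $\|\theta\|=\rho$.

Let $d\ge2$. Let $U$ be the component containing $\beta^0$ of the open set $\{\beta\in\operatorname{int}B:\|\theta(\beta)\|<\rho\}$. Then $\bar U\subset\operatorname{int}B$ and $\|\theta\|=\rho$ on $\partial U$. Let $O$ be the unbounded component of $\R^d\setminus\bar U$, and put $F=\R^d\setminus O$. The connected set $\R^d\setminus\operatorname{int}B$ lies in $O$, so $F$ is a compact subset of $\operatorname{int}B$. It is connected, because it consists of $\bar U$ and of components of $\R^d\setminus\bar U$ whose closures meet $\bar U$. By unicoherence,
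$$S=\bar O\cap F=\partial F\subset\partial U$$
is compact and connected.

The set $D=\operatorname{int}F$ contains $\beta^0$, and $\partial D\subset S$. We have $\deg(\theta_l,D,0)=\pm1$. If $\theta_l(S)$ missed a half-line issuing from $0$, the degree would be constant along that half-line, and hence zero. Therefore
\begin{equation}\label{onto}
\theta_l/\|\theta_l\|\ \text{ maps $S$ onto the unit sphere of $\R^d$},\qquad l=1,2.
\end{equation}

On $S$, write $\|\theta_1\|=\rho\cos\tau$ and $\|\theta_2\|=\rho\sin\tau$, with $\tau\in(0,\pi/2)$. Let $\tau_-$ and $\tau_+$ be the minimum and maximum of $\tau$ on $S$.

Suppose that $\tau_-+\tau_+\le\pi/2$. Choose $\beta\in S$ with $\tau(\beta)=\tau_-$. By (\ref{onto}), choose $\beta'\in S$ such that $\theta_1(\beta')$ is a negative multiple of $\theta_1(\beta)$. With $\tau'=\tau(\beta')$,
$$\rho^{-2}\theta(\beta)^t\theta(\beta')\le-\cos\tau_-\cos\tau'+\sin\tau_-\sin\tau'=-\cos(\tau_-+\tau')\le0.$$
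Suppose instead that $\tau_-+\tau_+>\pi/2$. Choose $\beta$ with $\tau(\beta)=\tau_+$, and $\beta'$ such that $\theta_2(\beta')$ is a negative multiple of $\theta_2(\beta)$. Then
$$\rho^{-2}\theta(\beta)^t\theta(\beta')\le\cos\tau_+\cos\tau'-\sin\tau_+\sin\tau'=\cos(\tau_++\tau')\le0.$$
In both cases put $p_0=\theta(\beta)/\rho$. On the connected set $S$, the continuous function $p_0^t\theta/\rho$ takes the value $1$ and a nonpositive value. So it takes every value in $[0,1]$.\fin

The next lemma is the main inequality. Its proof reduces the problem to tubes on spheres, as in Hotelling (1939), and then uses spherical symmetrization.

\begin{lem}\label{gauss}
Under the assumptions of Lemma \ref{angle}, let $G=\{y\in\theta(B):\|y\|\le R\}$. For every $r>0$,
$$\PP[\dist(Z,G)\le r]\ \ge\ F_d(r^2)-\PP[\|Z\|\ge R].$$
\end{lem}
\noindent{\bf Proof.} It suffices to show that, conditionally on $\|Z\|=s<R$, the event $\dist(Z,G)\le r$ is at least as likely as the event $\dist(Z,Q)\le r$. For $s\le r$ this holds because $0\in G$.

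Let $s>r$ and $\rho=(s^2-r^2)^{1/2}$. For a set $E$ of unit vectors, put
$$N(E)=\{z:\|z\|=s,\ z^tp\ge\rho\text{ for some }p\in E\}.$$
If $\|z\|=s$ and $\|p\|=1$, then
$$\|z-\rho p\|\le r\iff z^tp\ge\rho\iff\dist(z,\R_+p)\le r.$$
Thus, on this sphere, $\{\dist(z,G)\le r\}$ contains $N(E_\rho)$, whereas $\{\dist(z,Q)\le r\}$ equals $N(E_Q)$, where $E_Q$ is the set of unit vectors of $Q$. We compare the uniform measures of $N(E_\rho)$ and $N(E_Q)$.

Let $d=1$ and $\vartheta=\arccos(\rho/s)<\pi/2$. If $E$ consists of two points at angle $a\in[0,\pi]$, the angular measure of $N(E)$ is $\min(4\vartheta,2\vartheta+a)$. This is nondecreasing in $a$. The two points of $E_Q$ are at angle $\pi/2$, so Lemma \ref{angle} gives the comparison.

Let $d\ge2$. Write the points of Lemma \ref{angle} as $p_a=p_0\cos a+\nu_a\sin a$, with $\nu_a$ a unit vector orthogonal to $p_0$. Write $z=z_0p_0+(s^2-z_0^2)^{1/2}w$. Given $z_0$, the vector $w$ is uniform on the unit sphere of $p_0^\perp$. The event $z^tp_a\ge\rho$ is
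\begin{equation}\label{cap}
z_0\cos a+(s^2-z_0^2)^{1/2}\,(\sin a)\,w^t\nu_a\ge\rho .
\end{equation}
Its conditional probability $\kappa(a,z_0)$ does not depend on $\nu_a$. Hence $N(E_\rho)$ has conditional probability at least $\sup_a\kappa(a,z_0)$.

After a rotation, $E_Q$ is a family of the same form in which all the $\nu_a$ equal one vector $\nu$. The events (\ref{cap}) are then of the form $w^t\nu\ge t_a$, with $t_a\in[-\infty,\infty]$. They are nested, so their union has conditional probability exactly $\sup_a\kappa(a,z_0)$. Integrating over $z_0$ completes the proof.\fin

Part (i) of the following lemma is the quadratic approximation of Owen (1990), in a deterministic form.

\begin{lem}\label{quad}
For $u_1,\ldots,u_N\in\R^d$, put $a=N^{-1/2}\sum u_i$, $\ \Omega=N^{-1}\sum u_iu_i^t$ and $\zeta=N^{-1/2}\max\|u_i\|$.
\begin{enumerate}
\item[(i)] For each $R$, $\ \EL(u_1,\ldots,u_N)-\|a\|^2\to0$ as $\zeta+\|\Omega-\mathrm{Id}\|\to0$, uniformly over families with $\|a\|\le R$.
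\item[(ii)] If $\zeta\le1/2$, then $\EL(u_1,\ldots,u_N)\ge2\|a\|-2\|\Omega\|$.
\end{enumerate}
\end{lem}
\noindent{\bf Proof.} Let $\lambda$ satisfy $1+\lambda^tu_i>0$ for all $i$. For feasible weights, the inequality $\log x\le x-1$ gives $\sum\log[Np_i(1+\lambda^tu_i)]\le0$. Hence
\begin{equation}\label{dual}
\EL\ge2\sum\log(1+\lambda^tu_i).
\end{equation}
For (ii), we may assume $a\neq0$. Take $\lambda=N^{-1/2}a/\|a\|$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

For (i), let $\bar u=N^{-1/2}a$. Taking $\lambda=\bar u$ in (\ref{dual}) gives $\EL\ge2\|a\|^2-(1+o(1))a^t\Omega a=\|a\|^2+o(1)$.

For the reverse inequality, note that $\operatorname{tr}\Omega\le N\zeta^2$ forces $N\to\infty$. So $\tilde\Omega=\Omega-\bar u\bar u^t\to\mathrm{Id}$. Put $x_i=\bar u^t\tilde\Omega^{-1}(u_i-\bar u)$. Then $\max|x_i|\le2R\zeta\|\tilde\Omega^{-1}\|\to0$, $\ \sum x_i=0$ and $\sum x_i^2=a^t\tilde\Omega^{-1}a$. The weights $p_i=(1-x_i)/N$ are feasible, and therefore $\EL\le-2\sum\log(1-x_i)=\|a\|^2+o(1)$.\fin

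We treat the four statistics together and write $\LL$ for any of them. Their estimating functions have the form
$$\dot f(X_i,\beta)\,[w_i\varepsilon_i-w_i'r_l(X_i,\beta)+\xi_i],\qquad i\in I_l.$$
For complete data and for the methods $C$, $W$, $R$, respectively, the pair $(w_i,w_i')$ equals
$$(1,1),\qquad(\delta_i,\delta_i),\qquad\Big(\frac{\delta_i}{\pi_l(X_i)},\frac{\delta_i}{\pi_l(X_i)}\Big),\qquad\Big(\frac{\delta_i}{\pi_l(X_i)},1\Big).$$
The term $\xi_i$ is zero except for the method $R$, where $\xi_i=(1-w_i)\,r_l(X_i,\hat b_l+(l-1)\gamma_0)$.

By (A1) and the missing at random assumption, $\varepsilon_i$ is independent of $(X_i,\delta_i)$. In all four cases $m_l(\beta)=\E[w_i'\varphi(X_i,\beta)r_l(X_i,\beta)]$ for $i\in I_l$. The matrix
$$\Sigma_l=\sigma_l^2\,\E[w_i^2\varphi(X_i,\beta^0)\varphi^t(X_i,\beta^0)]$$
has its eigenvalues in $[\sigma_l^2/K,K\sigma_l^2]$. For $i\in I_l$ define
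\begin{gather*}
u_i(\beta)=\Sigma_l^{-1/2}\varphi(X_i,\beta)[w_i\varepsilon_i-w_i'r_l(X_i,\beta)+\xi_i],\qquad u_i^0=\Sigma_l^{-1/2}\varphi(X_i,\beta^0)w_i\varepsilon_i,\\
Z_{n,l}=n_l^{-1/2}\sum_{i\in I_l}u_i^0,\qquad\theta_{n,l}(\beta)=\sqrt{n_l}\,\Sigma_l^{-1/2}m_l(\beta).
\end{gather*}
Put $Z_n=(Z_{n,1},Z_{n,2})$ and $\theta_n=(\theta_{n,1},\theta_{n,2})$.

We have $\|u_i^0\|\le C|\varepsilon_i|$, and the error laws are fixed. So the Lindeberg theorem and the weak law for uniformly integrable arrays give, along any sequence of models,
\begin{equation}\label{clt}
Z_n\to Z\ \text{in distribution},\qquad n_l^{-1}\sum_{i\in I_l}u_i^0(u_i^0)^t=\mathrm{Id}+o_\PP(1).
\end{equation}
Moreover $\max_i|\varepsilon_i|=o_\PP(\sqrt n)$.

By (A2) and (A3), $m_l$ is continuous on $B$, and
\begin{equation}\label{taylor}
\|m_l(\beta^0+t)-J_lt\|\le C\|t\|^2,\qquad J_l=\E[w_i'\varphi(X_i,\beta^0)\dot f_l^t(X_i,\beta^0)].
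\end{equation}
Since $V_l=A(\beta^0)J_l$, the matrix $J_l$ is nonsingular. By (A4),
\begin{equation}\label{sep}
\|\theta_{n,l}(\beta)\|\ge C^{-1}\sqrt n\,\omega(\|\beta-\beta^0\|),\qquad\beta\in B\setminus\{\beta^0\}.
\end{equation}
Thus, for each $R$, the map $\theta_n$ satisfies the assumptions of Lemma \ref{angle} for all large $n$.

\begin{lem}\label{net}
Consider a sequence of models as in Theorem \ref{upper} or Theorem \ref{missing}(i). Let $G_{n,R}=\{y\in\theta_n(B):\|y\|\le R\}$. For all $R>0$ and $0<r'<r$,
$$\PP[\LL\le r^2]\ge\PP[\dist(Z,G_{n,R})\le r']-o(1).$$
\end{lem}
\noindent{\bf Proof.} Let $\beta_n\in B$ be nonrandom with $\|\theta_n(\beta_n)\|\le R$. By (\ref{sep}), $\|\beta_n-\beta^0\|\to0$. We first show that
\begin{equation}\label{xi}
\max_i|\xi_i|=o_\PP(1),\qquad n_l^{-1/2}\sum_{i\in I_l}\varphi(X_i,\beta_n)\xi_i=o_\PP(1).
\end{equation}
Only the method $R$ is concerned. The first relation follows from (A2), (A6) and (A7). For the second, consider the process
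$$b\mapsto n_l^{-1/2}\sum_{i\in I_l}\varphi(X_i,\beta_n)(1-w_i)r_l(X_i,b),\qquad b\in B.$$
It vanishes at $\beta^0$, and its summands are independent, centred and $C$-Lipschitz in $b$. By Hoeffding's inequality, its coordinates have sub-Gaussian increments for the metric $C\|b-b'\|$. Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) shows that the expected supremum of its norm over $\|b-\beta^0\|\le\tau$ is at most $C\tau$. With (A7), this proves (\ref{xi}).

Apart from the term in $\xi_i$, the difference $u_i(\beta_n)-u_i^0$ has mean $-\Sigma_l^{-1/2}m_l(\beta_n)$ and norm at most $C\|\beta_n-\beta^0\|(1+|\varepsilon_i|)$. Chebyshev's inequality, (\ref{clt}) and (\ref{xi}) therefore give
$$n_l^{-1/2}\sum_{i\in I_l}u_i(\beta_n)=Z_{n,l}-\theta_{n,l}(\beta_n)+o_\PP(1),\qquad n_l^{-1}\sum_{i\in I_l}u_i(\beta_n)u_i^t(\beta_n)=\mathrm{Id}+o_\PP(1),$$
and $\max_i\|u_i(\beta_n)\|=o_\PP(\sqrt n)$.

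The estimating functions equal $A(\beta_n)\Sigma_l^{1/2}u_i(\beta_n)$, so any weights feasible for the $u_i(\beta_n)$ are feasible for them. By Lemma \ref{quad}(i),
\begin{equation}\label{point}
\LL\le\|Z_n-\theta_n(\beta_n)\|^2+o_\PP(1).
\end{equation}

Let $\tau=(r-r')/3$. The set $G_{n,R}$ contains a $\tau$-net whose cardinality is bounded in terms of $R$, $\tau$ and $d$. Applying (\ref{point}) to each point of the net gives $\LL^{1/2}\le\dist(Z_n,G_{n,R})+\tau+o_\PP(1)$. Hence
$$\PP[\LL\le r^2]\ge\PP[\dist(Z_n,G_{n,R})\le r'+\tau]-o(1).$$
The distance functions are $1$-Lipschitz, so a Skorokhod representation of $Z_n\to Z$ completes the proof.\fin

In the models (\ref{ex}) we take $\varphi(x,\beta)=x$ and $A(\beta)=\dot\mu_h(\beta)^t$. Put
$$\psi_1(t)=\mu_h(\mathbf 1_d+t)-\mu_h(\mathbf 1_d),\qquad\psi_2(t)=\mu_h(t)-\mu_h(0).$$
The map $\theta_n$ is then defined on all of $\Gamma_0$, and
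$$\theta_{n,l}(\beta^0+t)=\sqrt{n_l}\,\Lambda_l\psi_l(t),\qquad\Lambda_l=\Sigma_l^{-1/2}\E[w_i'X_iX_i^t].$$
The matrix $\Lambda_l$ is invertible and depends neither on $n$ nor on $h$. Let $G_n=\theta_n(\Gamma_0)$.

\begin{lem}\label{reduce}
Consider the models (\ref{ex}), with any sequence $h_n\in(0,1]$ and with fixed $\pi_l$ bounded away from zero. They satisfy (A2)--(A7) with common $K,\eta,\omega$. For every $c>0$,
$$\min(\LL,c)=\min\big(\dist(Z_n,G_n)^2,c\big)+o_\PP(1).$$
\end{lem}
\noindent{\bf Proof.} Take $\eta=1/2$ and $K$ large. Then (A2), (A3) and (A6) hold, and (A5) holds because $\dot\mu_h$ is invertible. For (A4), let $\omega(s)$ be the minimum of $\|m_l(\beta^0+t)\|$ over $l\in\{1,2\}$, $h\in[0,1]$ and $s\le\|t\|\le\eta$. It is positive by compactness, because $\mu_h$ is injective also for $h=0$.

For (A7), let $v=\mu_h(\hat b_1)-\mu_h(\beta^0)$. The definition of $\hat b_1$ gives
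$$\sum_{i\in I_1}\delta_i(X_i^tv)^2\le2\sum_{i\in I_1}\delta_i\varepsilon_iX_i^tv,$$
so $v=O_\PP(n^{-1/2})$. The same compactness argument, applied on $\Gamma$, gives $\hat b_1\to\beta^0$ in probability. The second phase is identical.

Since $A(\beta)$ is invertible on $\Gamma$, we have $\LL=\inf_{\Gamma_0}\ell_n$, where $\ell_n(\beta)=\sum_l\EL(u_i(\beta),i\in I_l)$. The law of large numbers for $w_i'X_iX_i^t$ and (\ref{xi}) give
$$n_l^{-1/2}\sum_{i\in I_l}u_i(\beta)=Z_{n,l}-(\mathrm{Id}+o_\PP(1))\,\theta_{n,l}(\beta)+o_\PP(1),$$
where the $o_\PP(1)$ terms do not depend on $\beta$. Also, $\|u_i(\beta)\|\le C(1+|\varepsilon_i|)$ on $\Gamma_0$.

Fix $R$. On the set $\|\theta_n(\beta)\|\le R$ we have $\max_i\|u_i(\beta)-u_i^0\|=o_\PP(1)$ uniformly. By Lemma \ref{quad}(i), $\ell_n(\beta)=\|Z_n-\theta_n(\beta)\|^2+o_\PP(1)$ uniformly on this set.

On the set $\|\theta_n(\beta)\|>R$, Lemma \ref{quad}(ii) gives $\ell_n(\beta)\ge R-O_\PP(1)$ with probability tending to one, where the $O_\PP(1)$ term depends neither on $\beta$ nor on $R$. On this set we also have $\|Z_n-\theta_n(\beta)\|\ge R-\|Z_n\|$. For large $R$, both $\ell_n(\beta)$ and $\|Z_n-\theta_n(\beta)\|^2$ therefore exceed $c$ throughout this set, with limiting probability as close to one as we wish.\fin

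\begin{lem}\label{cone}
Let $h_n$ be as in Theorem \ref{lower}(ii). There is an image $Q'$ of $Q$ under an orthogonal map such that $\liminf_n\dist(z_n,G_n)\ge\dist(z,Q')$ whenever $z_n\to z$.
\end{lem}
\noindent{\bf Proof.} Put $j=2$ if $d\ge2$ and $j=4$ if $d=1$. We claim that, for small $t$ and uniformly in $h\in[0,1]$,
\begin{equation}\label{local}
\psi_l(t)=q_l(t)v_l+O(\|t\|^{j+1}+h\|t\|),
\end{equation}
where $v_l\ne0$, $\ q_l\ge0$ and $q_1(t)+q_2(t)\ge C^{-1}\|t\|^j$.

For $d=1$ this holds with $q_1(t)=t_+^4$, $\ q_2(t)=(-t)_+^4$ and $v_1=-v_2=1$. In this case $q_1q_2=0$.

For $d\ge2$, let $D=\dot T_0(\mathbf 1_d)$. We have
$$T_h(t)=q(t)e_1+O(\|t\|^3+h\|t\|),\qquad T_h(\mathbf 1_d+t)-T_h(\mathbf 1_d)=Dt+O(\|t\|^2+h\|t\|).$$
Composing these expansions gives (\ref{local}) for $l=1$, with $q_1(t)=q(\Pi Dt)$ and $v_1=e_1$. For $l=2$, expand the outer map $T_h$ to first order at $-\Pi T_h(\mathbf 1_d)$. Since $T_0(\mathbf 1_d)=(d,1,\ldots,1)^t$, we obtain (\ref{local}) with $q_2=q$ and
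$$v_2=\dot T_0(-\Pi T_0(\mathbf 1_d))\,e_2=-2d\,e_1+3d^2e_2.$$
If $q_2(t)=0$, then $t=t_1e_1$, so $\Pi Dt=3t_1e_2$ and $q_1(t)=9t_1^2$. Hence $q_1+q_2$ is positive definite, and the claim is proved.

Let $Q'=\{(a\Lambda_1v_1,b\Lambda_2v_2):a,b\ge0\}$, with the additional condition $ab=0$ if $d=1$. Its two generators lie in orthogonal copies of $\R^d$, so it is an orthogonal image of $Q$. It suffices to show that every limit of points $\theta_n(\beta^0+t_n)\in G_n$, along a subsequence, lies in $Q'$.

For such points $\psi_l(t_n)=O(n^{-1/2})$. By compactness and the injectivity of $\mu_0$, $t_n\to0$. Then (\ref{local}) gives
$$\|t_n\|^j\le C\big(n^{-1/2}+\|t_n\|^{j+1}+h_n\|t_n\|\big).$$
The assumption on $h_n$ is $h_n=o(n^{-(j-1)/(2j)})$. So $x_n=n^{1/(2j)}\|t_n\|$ satisfies $x_n^j\le C+o(1)x_n^j+o(1)x_n$, and it is bounded. It follows that $\sqrt n(\|t_n\|^{j+1}+h_n\|t_n\|)\to0$. Hence $\theta_n(\beta^0+t_n)$ is within $o(1)$ of
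$$\big(\sqrt{n_1}\,q_1(t_n)\Lambda_1v_1,\ \sqrt{n_2}\,q_2(t_n)\Lambda_2v_2\big)\in Q'.$$
As $Q'$ is closed, the limit lies in $Q'$.\fin

\subsection{Proposition and Theorem proofs}
\noindent{\bf Proof of Theorem \ref{upper}.} It suffices to consider an arbitrary sequence of models in $\MM$. For $0<r'<\sqrt c$ and $R>0$, Lemmas \ref{net} and \ref{gauss} give
$$\liminf_n\PP[\LL_{nk}\le c]\ge F_d(r'^2)-\PP[\|Z\|\ge R].$$
Let $R\to\infty$ and $r'\to\sqrt c$.\fin

\noindent{\bf Proof of Proposition \ref{regular}.} Here $\Sigma_l=\sigma_l^2\,\mathrm{Id}$. Fix $R>1$. We find subspaces $\mathcal E_n\subset\R^{2d}$ of dimension $d$ such that all points of $\mathcal E_n$ of norm at most $R-1$ are uniformly within $o(1)$ of $G_{n,R}$.

If $\gamma_0=0$, then $m_1=m_2$. This map has degree $\pm1$ at $0$ on $\operatorname{int}B$, and its norm is at least $\omega(\eta)$ on $\partial B$. So its image contains the open ball of radius $\omega(\eta)$ about $0$. We can take
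$$\mathcal E_n=\{(\sqrt{n_1}\,y/\sigma_1,\ \sqrt{n_2}\,y/\sigma_2):y\in\R^d\}.$$

In the second case, take
$$\mathcal E_n=\{(\sqrt{n_1}J_1t/\sigma_1,\ \sqrt{n_2}J_2t/\sigma_2):t\in\R^d\}.$$
By (A3), $J_1=A(\beta^0)^t$ and $J_1^tJ_1=V_1$. A point of $\mathcal E_n$ of norm at most $R-1$ thus corresponds to a vector $t$ with
$$\sqrt n\,\|t\|^2\le\frac{CR^2}{\sqrt n\,\lambda_{\min}(V_1)}\to0.$$
By (\ref{taylor}), this point is within $o(1)$ of $\theta_n(\beta^0+t)$.

In both cases $\dist(z,G_{n,R})\le\dist(z,\mathcal E_n)+o(1)$ uniformly for $\|z\|\le R-1$. Since $\dist(Z,\mathcal E_n)^2$ has the law $\chi^2_d$, Lemma \ref{net} gives
$$\liminf_n\PP[\LL_{nk}\le c]\ge\PP[\chi^2_d\le c']-\PP[\|Z\|>R-1]$$
for every $c'<c$. Let $R\to\infty$ and $c'\to c$.\fin

\noindent{\bf Proof of Theorem \ref{lower}.} We begin with (ii). By Lemma \ref{reduce} the models lie in one class, so Theorem \ref{upper} gives $\liminf_n\PP[\LL_{nk}\le c]\ge F_d(c)$. Conversely, let $c'>c$. Lemmas \ref{reduce} and \ref{cone}, a Skorokhod representation of $Z_n\to Z$ and Fatou's lemma give
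$$\liminf_n\PP[\LL_{nk}>c]\ge\liminf_n\PP[\dist(Z_n,G_n)^2>c']\ge\PP[\dist(Z,Q')^2>c']=1-F_d(c').$$
Letting $c'\downarrow c$ proves (ii).

For (i), let $h$ be fixed. Since $\mu_h$ is a diffeomorphism, boundedness of $\theta_n(\beta^0+t_n)$ forces $t_n=O(n^{-1/2})$. By (\ref{taylor}) and the convergence of $k/n$, all limits of points of $G_n$ lie in one subspace of dimension $d$. The preceding argument, with this subspace in place of $Q'$, gives $\liminf_n\PP[\LL_{nk}>c]\ge\PP[\chi^2_d>c]$. Proposition \ref{regular} gives the reverse bound.

The first statement of (iii) follows from (ii) and Theorem \ref{upper}. If $d\ge2$, then $\dot\mu_h(\mathbf 1_d)=h\,\Pi\,\dot T_h(\mathbf 1_d)$, so $\lambda_{\min}(V_1)\ge h^2/C$. The sequence $h_n=\max\{(C|v_n|)^{1/2},1/n\}$ is $o(n^{-1/4})$ and gives $\lambda_{\min}(V_1)\ge v_n$. This proves the second statement.\fin

\noindent{\bf Proof of Theorem \ref{all}.} For Gaussian errors and complete data, $\Lambda_l=\sigma_l^{-1}\mathrm{Id}$ and $\Delta_n(y)=\dist(y,G_n)$.

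(i) Under $\PP_{n,y}$, the proof of the approximation in Lemma \ref{reduce} applies with $\theta_n(\beta)-y$ in place of $\theta_n(\beta)$. Thus, on the event $\LL_{nk}\le c$, we have $\dist(Z_n+y,G_n)\le\sqrt c+o_\PP(1)$. By the triangle inequality, this implies $\|Z_n\|\ge\Delta_n(y)-\sqrt c-o_\PP(1)$. Since $\|Z\|$ has a continuous law, (\ref{radius}) holds with $r=\sqrt c$. This argument is valid for every $c>0$ and every sequence $h_n$, constant or not.

(ii) We use the half-space argument of Stein (1956). Let $U_n$ be the indicator of $\gamma_0\in CR_n$. Along a subsequence, $(Z_n,U_n)$ converges in distribution under $\PP_{n,0}$ to a pair $(Z,U)$, with $U\in\{0,1\}$ and $\E U\ge1-\alpha$. Under $\PP_{n,0}$,
$$\log\frac{d\PP_{n,y}}{d\PP_{n,0}}=y^tZ_n-\frac12\|y\|^2+o_\PP(1).$$
Fatou's lemma and (\ref{radius}) therefore give
$$\E\big[U\exp(y^tZ-\|y\|^2/2)\big]\le\PP\big[\|Z\|\ge\Delta(y)-r\big].$$

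Let $v$ be a unit vector with $v^tp\le0$ for all $p\in Q'$, and take $y=sv$ with $s>r+1$. By Lemma \ref{cone}, $\Delta(y)\ge\dist(sv,Q')=s$. Since $\PP[\|Z\|\ge s-r]\le Cs^{2d}e^{-(s-r)^2/2}$, we obtain
$$\E\big[Ue^{s(v^tZ-r)}\big]\le Cs^{2d}.$$
Letting $s\to\infty$ shows that $U=0$ almost surely on $\{v^tZ>r\}$.

The cone $Q'$ is closed and convex, because $d\ge2$. For $z\notin Q'$, the distance $\dist(z,Q')$ is therefore the supremum of $v^tz$ over such vectors $v$, and a countable dense set of them suffices. It follows that $U=0$ almost surely on $\{\dist(Z,Q')>r\}$. Hence $1-\alpha\le\E U\le F_d(r^2)$.\fin

\noindent{\bf Proof of Theorem \ref{missing}.} Lemmas \ref{net}, \ref{reduce} and \ref{cone} were proved for all four statistics. Part (i) follows from Lemmas \ref{net} and \ref{gauss}, by the displayed inequality in the proof of Theorem \ref{upper}.

For (ii), Lemma \ref{reduce} verifies the assumptions, so (i) gives $\liminf_n\PP[\LL\le c]\ge F_d(c)$. Lemmas \ref{reduce} and \ref{cone} give $\liminf_n\PP[\LL>c]\ge1-F_d(c)$, by the displayed inequality in the proof of Theorem \ref{lower}(ii).\fin

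\section*{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I., Mikusheva, A., 2016. A geometric approach to nonlinear econometric models. \textit{Econometrica}, 84, 1249--1264.

Antoine, B., Renault, E., 2012. Efficient minimum distance estimation with multiple rates of convergence. \textit{Journal of Econometrics}, 170, 350--367.

Bates, D.M., Watts, D.G., 1980. Relative curvature measures of nonlinearity. \textit{Journal of the Royal Statistical Society B}, 42, 1--25.

Chernoff, H., 1954. On the distribution of the likelihood ratio. \textit{Annals of Mathematical Statistics}, 25, 573--578.

Ciuperca, G., Salloum, Z., 2015. Empirical likelihood test in a posteriori change-point nonlinear model. \textit{Metrika}, 78, 919--952.

Deimling, K., 1985. \textit{Nonlinear Functional Analysis}. Springer, Berlin.

Dovonon, P., Renault, E., 2013. Testing for common conditionally heteroskedastic factors. \textit{Econometrica}, 81, 2561--2586.

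Drton, M., 2009. Likelihood ratio tests and singularities. \textit{Annals of Statistics}, 37, 979--1012.

Guggenberger, P., Smith, R.J., 2005. Generalized empirical likelihood estimators and tests under partial, weak, and strong identification. \textit{Econometric Theory}, 21, 667--709.

Hotelling, H., 1939. Tubes and spheres in $n$-spaces, and a class of statistical problems. \textit{American Journal of Mathematics}, 61, 440--460.

Kuratowski, K., 1968. \textit{Topology}, Volume II. Academic Press, New York.

Owen, A.B., 1990. Empirical likelihood ratio confidence regions. \textit{Annals of Statistics}, 18, 90--120.

Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. \textit{Annals of Statistics}, 22, 300--325.

Salloum, Z., 2014. Empirical likelihood confidence regions for the parameters of a two phases nonlinear model with and without missing response data. arXiv:1406.3960.

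Self, S.G., Liang, K.-Y., 1987. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \textit{Journal of the American Statistical Association}, 82, 605--610.

Stein, C., 1956. The admissibility of Hotelling's $T^2$-test. \textit{Annals of Mathematical Statistics}, 27, 616--623.

Stock, J.H., Wright, J.H., 2000. GMM with weak identification. \textit{Econometrica}, 68, 1055--1096.

Tsao, M., Wu, F., 2014. Two-sample extended empirical likelihood for estimating equations. arXiv:1412.7206.

van der Vaart, A.W., Wellner, J.A., 1996. \textit{Weak Convergence and Empirical Processes}. Springer, New York.

Xue, L., 2009. Empirical likelihood for linear models with missing responses. \textit{Journal of Multivariate Analysis}, 100, 1353--1366.

Zi, X., Zou, C., Liu, Y., 2012. Two-sample empirical likelihood method for difference between coefficients in linear regression model. \textit{Statistical Papers}, 53, 83--93.

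}
\end{document}
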